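# The Price of Accuracy in Aggregating Quantitative Relative Judgments: Conditionally Tight Bounds When $p<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\ell_p$ Quantitative Relative Judgment Aggregation (QRJA), scores are fitted to reported pairwise differences by minimizing the sum of the $p$-th powers of the errors. Xu, Zhang, Cheng and Conitzer showed that for $p<1$ there is no FPTAS unless P = NP. We study how the time needed for a $(1+\varepsilon)$-approximation must grow with $1/\varepsilon$, for fixed rational $p\in(0,1)$.

On comparison graphs of fixed treewidth $k$, we achieve time $\varepsilon^{-k/p}$ times a polynomial. For every $k\ge4$, this exponent is optimal under the Max-3-SAT hypothesis and within $1/p$ of optimal under SETH. With $n$ candidates, we achieve time $n^{O(n)}\varepsilon^{-(\omega/3+o(1))n/(1+p)}$ times a polynomial, where $\omega$ is the matrix multiplication exponent. Lowering the coefficient $\omega/3$ would improve Williams's algorithm for binary constraint satisfaction, even if every candidate takes part in every race. Under ETH, enumerating spanning trees is optimal for the exact problem, up to a constant factor in the exponent. All hypotheses refer to randomized algorithms.

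## 1 Introduction

Many aggregation rules in *social choice* are NP-hard in general but manageable on restricted inputs. The Kemeny rule is the standard example. With $n$ candidates it can be computed in $2^n$ times polynomial time, however many voters there are (Betzler et al., 2009). An NP-hardness proof therefore leaves open how expensive a rule really is.

We consider this question for *quantitative relative judgment aggregation*. Each judgment says that one candidate is better than another by a given amount. Xu et al. (2024) obtain such judgments from race results and fit scores to them under the loss $|t|^p$. They give an almost-linear time algorithm for $p\ge1$. For $p<1$, they prove that approximation within a factor $1+c/n^2$ is NP-hard.

Their hard instances have optimal scores in $\{0,1\}$ and can be solved in $2^n$ times polynomial time. It thus remained possible that QRJA is no harder than the Kemeny rule. We show that it is harder, assuming ETH, because a real-valued score can store more information as the accuracy increases. Our bounds measure how much.

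**Our Contributions.** Fix a rational $p\in(0,1)$ and let $|I|$ be the input length.

**(1)** We give an FPTAS for comparison graphs of fixed treewidth $k$, with running time $\varepsilon^{-k/p}|I|^{O(1)}$ (Section 4.1). It allows arbitrary weights and margins.

**(2)** We prove that the exponent $k/p$ is optimal for every $k\ge4$ under the Max-3-SAT hypothesis. Under SETH, it cannot go below $(k-1)/p$ for any $k\ge3$ (Section 4.2).

**(3)** For $n$ candidates, we give a scheme in which the exponent of $1/\varepsilon$ is $\frac{\omega}{3}\cdot\frac{n}{1+p}+O(\sqrt n)$, with an overhead of $n^{O(n)}$ (Section 4.3).

**(4)** We show that replacing $\omega/3$ by any $\gamma$ would solve binary constraint satisfaction with $N$ variables and $d$ values in time essentially $d^{\gamma N}$. This holds for unweighted races in which everyone competes. Under ETH, the same reduction excludes exact algorithms running in time $f(n)|I|^{o(n)}$ or $n^{o(n)}|I|^{O(1)}$ (Section 4.4).

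## 2 Motivating Examples

Two examples suggest where the exponents $1/(1+p)$ and $1/p$ come from. They are not used in the proofs.

**Example 1.** Two contestants meet $K$ times, with margins $1,\dots,K$. The optimal loss is $\Theta(K^{1+p})$. As a function of the score difference, the loss has a cusp at each margin. Between consecutive cusps it rises above the chord by $\Theta(1)$. Individual cusps therefore matter once $\varepsilon\approx K^{-1-p}$, which suggests that one candidate can store about $\varepsilon^{-1/(1+p)}$ values.

**Example 2.** Contestants $0,\dots,\tau$ form a chain. Contestants $j$ and $j+1$ meet twice, with margins $0$ and $2^j$. Put $K=2^\tau$. The optimal loss is only $\Theta(K^p)$, and the optimal solutions realize every difference $0,\dots,K-1$ between the two ends. Here a candidate stores about $\varepsilon^{-1/p}$ values. This takes $\log_2K$ helpers, but a chain of helpers adds almost nothing to the treewidth.

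## 3 Problem Formulation

Throughout, $p\in(0,1)$ is a fixed rational, $0<\varepsilon\le1/2$, and hidden constants may depend on $p$.

**Definition 1 ($\ell_p$ QRJA).** An instance consists of a set $V$ of $n$ candidates and $m$ judgments $(a_i,b_i,y_i)$ with $a_i\ne b_i$. The margins $y_i$ and weights $w_i>0$ are rationals written in binary. The loss of $x\in\mathbb R^V$ is
$$L(x)=\sum_{i=1}^m w_i|x_{a_i}-x_{b_i}-y_i|^p,$$
and its minimum is OPT. A *$(1+\varepsilon)$-approximation* is a rational vector of polynomial bit length with loss at most $(1+\varepsilon)\mathrm{OPT}$. The input length $|I|$ includes the encoding of $\varepsilon$.

**Definition 2 (Comparison Graph and Complete Races).** The *comparison graph* joins two candidates if some judgment compares them. A *complete race* is a vector $s\in\mathbb Z^V$. It contributes the unit-weight judgment $(a,b,s_a-s_b)$ for every unordered pair $\{a,b\}$.

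Treewidth has a natural meaning for races. If at most $k+1$ careers overlap at any time, then the comparison graph has treewidth at most $k$.

Connected components can be solved separately, so we assume that the comparison graph is connected. The loss is nonnegative, and it is concave on each cell cut out by the hyperplanes $x_{a_i}-x_{b_i}=y_i$. Hence some optimum satisfies a spanning tree of judgments exactly. Enumerating these trees gives at most $m^{n-1}$ vectors, one of which is optimal.

**Hypotheses.** We use the following hypotheses, all for randomized algorithms and formulas with $N$ variables.

- *ETH:* for some $c>0$, 3-SAT cannot be solved in time $O(2^{cN})$ (Impagliazzo and Paturi, 2001).
- *SETH:* we need only its consequence that, for every $c<1$, CNF-SAT cannot be solved in $2^{cN}$ times polynomial time.
- *Max-3-SAT hypothesis:* for every $c<1$, Max-3-SAT cannot be solved in $2^{cN}$ times polynomial time (see Lincoln et al., 2018; Esmer et al., 2024).

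Both of our reductions use the following rounding step.

**Lemma 1.** *Suppose that all margins are integers. Given a rational $x$, one can list in polynomial time at most $n+1$ integer vectors, one of which has loss at most $L(x)$.*

**Proof of Lemma 1:** Take $\theta$ uniform in $[0,1)$ and replace each $x_a$ by $\lfloor x_a+\theta\rfloor$. Each difference $x_a-x_b$ is rounded to a neighboring integer without bias. The loss of a judgment is concave between consecutive integers, so its expectation does not increase. There are at most $n+1$ outcomes. ∎

## 4 Theoretical Aspects of $\ell_p$ QRJA When $p<1$

For each of the two parameters, we give an approximation scheme and then the corresponding lower bound.

### 4.1 An FPTAS When the Treewidth Is Bounded

**Theorem 1.** *If the comparison graph has treewidth at most $k$, a $(1+\varepsilon)$-approximation can be computed in time $n^{O(k)}\varepsilon^{-k/p}|I|^{O(1)}$.*

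Weights may differ exponentially, so we do not use a common grid for the scores. Instead, we give each difference its own scale.

**Scales.** Orient each edge $e=\{a,b\}$ of the comparison graph, orient its judgments the same way, and write $x_e=x_a-x_b$. Let $W_e$ be the total weight of these judgments, $L_e(x_e)$ their loss, and $t_e$ a weighted median of their margins. Then
$$|L_e(t)-L_e(t')|\le W_e|t-t'|^p,\qquad W_e|t-t_e|^p\le2L_e(t).\tag{1}$$
The first inequality is subadditivity. The second holds because at least half the weight lies at distance at least $|t-t_e|$ from $t$.

Let $\lambda_{ab}$ be the maximum, over $a$–$b$ paths, of the smallest $W_e$ on the path. Thus $\lambda_{ac}\ge\min(\lambda_{ab},\lambda_{bc})$, and $\lambda_{ab}\ge W_e$ when $e=\{a,b\}$. For $S\subseteq V$, define
$$\|h\|_S=\max_{a\ne b\in S}\lambda_{ab}|h_a-h_b|^p,$$
with value $0$ if $|S|\le1$. This quantity satisfies the triangle inequality. For $v\notin S$, call a $b\in S$ that maximizes $\lambda_{vb}$ the *anchor* of $v$ in $S$. Every other $c\in S$ has $\lambda_{vc}\le\min(\lambda_{vb},\lambda_{bc})$, so
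$$\|h\|_{S\cup\{v\}}\le\|h\|_S+\lambda_{vb}|h_v-h_b|^p.\tag{2}$$

Choose $x^0$ with $x^0_e=t_e$ on a maximum-weight spanning tree. Every edge on the tree path from $a$ to $b$ weighs at least $\lambda_{ab}$. Summing (1) along this path gives
$$\|x-x^0\|_V\le2L(x)\qquad\text{for all }x.\tag{3}$$
By (1) and (3), $L(x^0)\le n^2\,\mathrm{OPT}$. If $L(x^0)=0$, we are done. Otherwise, compute a rational $U$ with
$$\mathrm{OPT}\le U\le2n^2\,\mathrm{OPT},$$
and translate the instance so that $x^0=0$.

**Nets.** Let $0<\delta<1$. Choose rationals $\rho_{ab}>0$ with $\delta U/2\le\lambda_{ab}\rho_{ab}^p\le\delta U$. Let $G_{ab}$ consist of the multiples $t$ of $\rho_{ab}$ with $\lambda_{ab}|t|^p\le4U$. Then $|G_{ab}|=O(\delta^{-1/p})$.

For an ordered nonempty set $S$, define $\mathcal N_S$ as follows. The first coordinate is $0$. Each later $v$ satisfies $z_v-z_b\in G_{vb}$, where $b$ is its anchor among its predecessors. If $\|z\|_S\le4U$, rounding these differences of $z$ toward zero gives a point $[z]_S\in\mathcal N_S$. By (2),
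$$\|z-[z]_S\|_S\le(|S|-1)\delta U,\qquad|\mathcal N_S|\le O(\delta^{-1/p})^{|S|-1}.\tag{4}$$

**Proof of Theorem 1:** Find an elimination ordering of width at most $k$ in time $n^{O(k)}$ (Arnborg et al., 1987). It gives a rooted tree on $V$ and, for each $v$, a set $S_v$ of at most $k$ proper ancestors. Writing $B_v=S_v\cup\{v\}$, these have the following properties:

- $S_v$ is nonempty unless $v$ is the root;
- $S_v\subseteq B_u$ when $u$ is the parent of $v$;
- every edge of the comparison graph joins some $v$ to a member of $S_v$.

Set $\delta=\varepsilon/(8n^6)$. A *run* assigns to each $v$ a vector $z^v\in\mathbb Q^{B_v}$ with $\|z^v\|_{B_v}\le4U$. The root receives $0$. If $v$ has parent $u$ and anchor $b$ in $S_v$, we require
$$z^v|_{S_v}=[z^u]_{S_v},\qquad z^v_v-z^v_b\in G_{vb}.$$
The cost of a run is the sum over $v$ of the loss of $z^v$ on the edges between $v$ and $S_v$.

Dynamic programming finds a cheapest run, up to an evaluation error of $\delta U$. The table of $v$ is indexed by $\mathcal N_{S_v}$, and each entry is a minimum over $G_{vb}$. By (4), there are $O(\delta^{-1/p})^k$ combinations per candidate. This gives the stated running time.

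*Some run is cheap.* Let $x^*$ be optimal. Going down the tree, choose $z^v_v-z^v_b$ by rounding $x^*_v-x^*_b$ toward zero. By (2) and (4), the error $\|z^v-x^*\|_{B_v}$ grows by at most $n\delta U$ per level. It therefore stays below $n^2\delta U\le U$. Since $\|x^*\|_V\le2U$, this is a valid run. By (1), it costs at most $\mathrm{OPT}+n^4\delta U$.

*Every run gives a solution.* Give the root score $0$ and, going down, set $x_v=x_b+z^v_v-z^v_b$. Again (2) and (4) give $\|x-z^v\|_{B_v}\le n^2\delta U$. Thus $L(x)$ exceeds the cost of the run by at most $n^4\delta U$.

The total error is at most $(2n^4+1)\delta U\le\varepsilon\,\mathrm{OPT}$. ∎

### 4.2 Hardness When the Treewidth Is Bounded

**Reduction from Max-SAT to $\ell_p$ QRJA.** Consider a CNF formula with $N$ variables and $M$ clauses, each with between $1$ and $N$ literals. Fix a constant $q$. After padding, split the variables into $q$ groups of size $\tau=\lceil N/q\rceil\ge2$. Put
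$$W=\left\lceil\frac{M+1}{2-2^p}\right\rceil,\qquad A_j=(N+1)2^j,\qquad R=(N+1)2^\tau.$$

A *link* from $u$ to $v$ with integer values $\{\alpha,\beta\}$ consists of $W$ unit-weight copies of each of $(v,u,\alpha)$ and $(v,u,\beta)$. It is *obeyed* if $x_v-x_u\in\{\alpha,\beta\}$, and its loss is then $W|\alpha-\beta|^p$. At every other integer difference, the loss is larger by at least $W(2-2^p)\ge M+1$. Between the two values, this follows from $i^p+j^p-(i+j)^p\ge2-2^p$ for $i,j\ge1$. Outside them it is immediate.

A *chain* is a path of links through new candidates. It allows exactly the differences in the sumset of its value sets. A chain of $O(\log R)$ links can therefore allow any interval of $R$ integers. Appending the link $\{0,R+1\}$ gives the integers in $[\beta-R,\beta+R]\setminus\{\beta\}$, for any desired integer $\beta$.

Create an origin $o$, normalized to $x_o=0$, and the following candidates.

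- For each group, a *register* $r$, joined to $o$ by a chain with links $\{0,A_j\}$ for $0\le j<\tau$. The bits of $x_r/(N+1)$ assign values to the group.
- For each clause $C$, a *selector* $s_C$, joined to $o$ by a chain of $|C|$ links $\{0,1\}$. On the first link, add one *penalty judgment* with margin $1$.
- For the $i$-th literal of $C$, a *reader* $v$. Suppose this literal concerns bit $j$ of register $r$ and is false when that bit equals $\beta\in\{0,1\}$. Add a link $\{0,A_j\}$ from $o$ to $v$, and a chain from $v$ to $r$ with links $\{0,A_{j'}\}$ for $j'\ne j$. Also add a chain from $v$ to $s_C$ that allows all integers within $R$ of $i-\beta A_j$, except that number itself.

**Theorem 2.** *Fix $k$. Suppose that a $(1+\varepsilon)$-approximation can be computed in time $\varepsilon^{-\alpha}|I|^{O(1)}$ on instances with treewidth at most $k$, unit weights and integer margins. The degree of the polynomial may depend on $k$.*

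*(a) If $k\ge4$ and the Max-3-SAT hypothesis holds, then $\alpha\ge k/p$.*

*(b) If $k\ge3$ and SETH holds, then $\alpha\ge(k-1)/p$.*

**Proof of Theorem 2:** Let $L_0$ be the total loss of the links when all of them are obeyed. Then $L_0\le2^{pN/q}\operatorname{poly}(N,M)$.

Suppose that $x$ obeys every link. By uniqueness of binary expansions, each reader equals $A_j$ times the bit it reads. Since $0\le x_{s_C}\le N<A_j$, the chain from the reader to the selector forbids exactly one event: $x_{s_C}=i$ while the $i$-th literal is false.

An unsatisfied clause therefore forces $x_{s_C}=0$, and its penalty judgment costs $1$. For a satisfied clause, we can select a true literal and give the first link value $1$, at no penalty. Let $u^*$ be the minimum number of unsatisfied clauses. The best vector obeying all links has loss $L_0+u^*$, whereas any other integer vector has loss at least $L_0+M+1$. By Lemma 1, $\mathrm{OPT}=L_0+u^*$.

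Choose $\varepsilon<1/(L_0+M)$ with $1/\varepsilon\le2^{pN/q}\operatorname{poly}(N,M)$. A $(1+\varepsilon)$-approximation has loss below $\mathrm{OPT}+1$. One of its roundings from Lemma 1 thus encodes an optimal assignment. So Max-SAT is solved in time $2^{\alpha pN/q}\operatorname{poly}(N,M)$.

It remains to bound the treewidth. Subdividing edges does not increase it, so we treat each chain as an edge. Take a central bag containing $o$ and all the registers. For each clause $C$, attach a bag containing $o$, $s_C$ and the registers that $C$ uses. To that bag, attach a bag $\{o,s_C,r,v\}$ for each literal.

For 3-CNF formulas, the bags have size at most $\max(q+1,5)$, so taking $q=k$ proves (a). For general formulas, they have size at most $\max(q+2,4)$, so taking $q=k-1$ proves (b). ∎

### 4.3 An Approximation Scheme When There Are Few Candidates

When helpers count toward the parameter, $\varepsilon^{-1/(1+p)}$ values per candidate suffice. Let $\omega$ be any constant such that $X\times X$ matrices can be multiplied in $O(X^\omega)$ operations.

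**Theorem 3.** *A $(1+\varepsilon)$-approximation can be computed in time*
$$n^{O(n)}\,(1/\varepsilon)^{\frac{\omega}{3}\cdot\frac{n}{1+p}+O(\sqrt n)}\,|I|^{O(1)}.$$

The proof is in Appendix A.

### 4.4 Hardness When There Are Few Candidates

A *binary CSP* has $N$ variables with $d$ values each, and arbitrary constraints on one or two variables. Williams (2005) decides satisfiability in $d^{\omega N/3}$ times polynomial time. To our knowledge, no smaller coefficient is known to hold for all $d$.

**Theorem 4.** *Let $\gamma\ge0$. Suppose that, on instances consisting of complete races, a $(1+\varepsilon)$-approximation can be computed in time*
$$f(n)\,(1/\varepsilon)^{\gamma\cdot\frac{n}{1+p}+o(n)}\,|I|^{O(1)},$$
*where $f$ is arbitrary and the degree of the polynomial is independent of $n$. Then, for every fixed $d\ge2$ and $\gamma'>\gamma$, binary CSP has a randomized algorithm with running time $O(d^{\gamma'N})$.*

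*Moreover, under ETH, optimal scores for complete races cannot be computed in time $f(n)|I|^{o(n)}$ or in time $n^{o(n)}|I|^{O(1)}$.*

The reduction passes through an intermediate problem.

**Definition 3 (Difference System).** A difference system of *range* $K$ has integer variables $x_1,\dots,x_n$ and a set $S_{ab}\subseteq[-K,K]\cap\mathbb Z$ for each pair $a<b$. A solution satisfies $x_a-x_b\in S_{ab}$ for all pairs.

Lemma 2 encodes a CSP as a difference system with $K^n\approx d^N$. Lemmas 3 and 4 then simulate this system by races at accuracy about $K^{-1-p}$.

**Proof of Theorem 4:** Fix a small $\eta>0$. We first reduce to constraint graphs of bounded degree.

We use the sparsification lemma of Impagliazzo, Paturi and Zane (2001). For any fixed clause width and $\eta'>0$, it writes a CNF on $N'$ variables as a disjunction of at most $2^{\eta'N'}$ CNFs with $O(N')$ clauses each. It takes $2^{\eta'N'}$ times polynomial time. Each output clause is a subclause of an input clause, since the procedure only adds hearts and petals of sunflowers of existing clauses.

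Encode each CSP variable in binary, and exclude invalid values and forbidden pairs by clauses. Every subclause still concerns at most two CSP variables. Sparsification thus gives at most $d^{\eta N}$ binary CSPs with $O(N)$ constraints each. For a large constant $D$, at most $\eta N$ variables have degree above $D$, and we try all their values. This leaves at most $d^{2\eta N}$ instances of maximum degree $D$.

Apply Lemma 2 to each instance, with $q\ge(D^2+1)/\eta$ and $\tau=\lceil N/(qn_0)\rceil$ for a large constant $n_0$. For large $N$,
$$n\le n_0+O(1),\qquad\log_dK\le(1+\eta)N/n_0+O(1),$$
where the $O(1)$ terms do not depend on $n_0$. Discard any system with an empty set $S_{ab}$. For the others, apply Lemma 4, run the assumed algorithm, and test the vectors supplied by Lemma 1. This finds a solution with constant probability whenever one exists, and it never accepts wrongly.

Since $n$ is bounded, $1/\varepsilon=O(K^{1+p})$ and $|I|=K^{O(1)}$. Up to factors polynomial in $N$, the total time is
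$$d^{2\eta N}K^{(\gamma+\eta)n_0+O(1)}=O\!\left(d^{\,[2\eta+(1+\eta)(\gamma+\eta+O(1/n_0))]N}\right).$$
Choosing $\eta$ small and then $n_0$ large proves the first claim.

An exact algorithm with running time $f(n)|I|^{o(n)}$ gives the same bound with $\gamma=0$. For an exact algorithm with running time $n^{o(n)}|I|^{O(1)}$, take $q=1$ and $\tau=\lceil\log N\rceil$ instead. Then $K=N^{O(1)}$ and $n=O(N/\log N)$, so each bounded-degree instance takes time $2^{o(N)}$. Either algorithm would solve 3-Coloring in time $O(2^{cN})$ for every $c>0$. This contradicts ETH (Impagliazzo, Paturi and Zane, 2001). ∎

**Lemma 2.** *Fix $d$, $D$ and $q$, and put $\kappa=D^2+1$. Given a binary CSP of maximum degree $D$ and an integer $\tau\ge1$, one can construct an equisatisfiable difference system with*
$$K=(2d^\tau)^{q+\kappa},\qquad n\le\frac{N+O(\sqrt N)}{q\tau}+O(1).$$
*The hidden constants depend only on $D$ and $q$. The expected running time is $K^2\operatorname{poly}(N,\log K)$.*

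**Proof of Lemma 2:** We pack many CSP variables into one integer. A short suffix will ensure that the difference of two such integers reveals the variables that must be checked.

Choose a coloring $\chi$ with $\kappa$ colors in which variables at distance one or two have different colors. Give each variable $v$ an independent uniform *position* $c(v)\in\{1,\dots,q\}$. Define its *signature* $\sigma(v)\in\{0,\dots,q\}^\kappa$ by
$$\sigma(v)_i=\begin{cases}c(w)&\text{if $v$ has a neighbor $w$ of color $i$,}\\0&\text{otherwise.}\end{cases}$$
Note that $\sigma(v)$ is independent of $c(v)$.

Let $N_{\sigma,j}$ count the variables with signature $\sigma$ and position $j$. Its expectation does not depend on $j$. Its variance is $O(N)$, because each summand is independent of all but $O(1)$ others. There are only constantly many pairs $(\sigma,j)$. By Chebyshev's inequality, with probability at least $1/2$,
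$$\sum_\sigma\max_jN_{\sigma,j}\le N/q+O(\sqrt N).$$
Repeat until this holds.

A *block* has one signature and $q$ slots. Slot $j$ holds up to $\tau$ variables with that signature and position $j$. All variables fit into $\sum_\sigma\lceil\max_jN_{\sigma,j}/\tau\rceil$ blocks. The system has one variable per block and one origin, which gives the bound on $n$.

An assignment to a block with signature $\sigma$ gives each slot a number $z_j\in[0,d^\tau)$. Put $z_0=0$. The *code* of the assignment is the integer whose digits in base $2d^\tau$ are
$$(z_1,\dots,z_q;\ z_{\sigma_1},\dots,z_{\sigma_\kappa}).$$
Codes lie in $[0,K)$, and the difference of two codes determines all their digitwise differences.

Let $v$ and $w$ be adjacent. Then $\sigma(v)_{\chi(w)}=c(w)$ while $\sigma(w)_{\chi(w)}=0$, so they lie in different blocks. Call the slot numbers of these blocks $z$ and $z'$, respectively. The difference of the codes reveals $z_{c(w)}$ at suffix digit $\chi(w)$, and it reveals $z_{c(w)}-z'_{c(w)}$ at digit $c(w)$. It thus determines $z'_{c(w)}$, and hence the value of $w$. By symmetry, it also determines the value of $v$.

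Between a block and the origin, allow the codes of assignments that satisfy the unary constraints. Between two blocks, allow the code differences of assignments that satisfy all constraints joining them. By the previous paragraph, a pair of assignments that violates such a constraint cannot have an allowed difference. So the system is satisfiable exactly when the CSP is. ∎

The next lemma makes an arbitrary set of integers the set of minimizers of a two-candidate loss. The gap of order $1/K$ is what produces the exponent $1+p$.

**Lemma 3.** *There is a constant $c>0$ with the following property. For every $K\ge1$ and nonempty $S\subseteq[-K,K]\cap\mathbb Z$, there are a probability distribution $\mu$ on $S$ and a number $B\le(2K)^p$ such that $g(t)=\sum_{s\in S}\mu(s)|t-s|^p$ satisfies*
$$g=B\ \text{ on }S,\qquad g\ge B+c/K\ \text{ on }\mathbb Z\setminus S.$$

**Proof of Lemma 3:** Let $\mu$ maximize $\sum_{s,s'}\mu(s)\mu(s')|s-s'|^p$, and let $B$ be the maximum. First-order optimality gives $g\le B$ on $S$, with equality on the support of $\mu$. The function $g$ is strictly concave between consecutive support points. Beyond the extreme support points, it strictly increases with the distance from them. Thus $g>B$ off the support. It follows that the support is all of $S$ and that $g\ge B$ on $\mathbb R$.

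We next show that every atom has mass $\Omega(1/K)$. For $u\ge0$, put
$$\psi(u)=|u+1|^p+|u-1|^p-2u^p.$$
Then $\psi(0)=2$, $\psi\ge c_1:=1-2^{-p}$ on $[0,1/2]$, and $\psi<0$ on $[1,\infty)$. For $u\ge1$,
$$\int_0^1\psi(\theta u)\,d\theta=\frac{(u+1)^{p+1}+(u-1)^{p+1}-2u^{p+1}}{(p+1)u}.$$
As $u\to\infty$, this is asymptotic to $pu^{p-2}$, while $-\psi(u)\sim p(1-p)u^{p-2}$. Hence there is a constant $C>0$ such that the integral is at most $-C\psi(u)$ for all $u\ge1$. Define
$$H(u)=C\psi(u)+\int_{1/(4K)}^1\psi(\theta u)\,d\theta.$$
Then $H(0)\le2C+2$, and for $1\le u\le2K$,
$$H(u)\le-\int_0^{1/(4K)}\psi(\theta u)\,d\theta\le-\frac{c_1}{4K}.$$

Fix $s\in S$. Since $s$ minimizes $g$ on $\mathbb R$, every $\theta>0$ satisfies
$$\sum_{s'}\mu(s')\psi(\theta|s-s'|)=\theta^p\big(g(s+1/\theta)+g(s-1/\theta)-2g(s)\big)\ge0.$$
Consequently,
$$0\le\sum_{s'}\mu(s')H(|s-s'|)\le(2C+2)\mu(s)-\frac{c_1}{4K}(1-\mu(s)),$$
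and so $\mu(s)=\Omega(1/K)$.

Finally, let $t\in\mathbb Z\setminus S$ be at distance one from some $s\in S$. Then
$$2B-2g(t)\le g(t+1)+g(t-1)-2g(t)=\sum_{s'}\mu(s')\psi(|t-s'|)\le-(2-2^p)\mu(s).$$
This proves the gap at $t$. It extends to all other integers outside $S$, by concavity between points of $S$ and monotonicity beyond them. ∎

**Lemma 4.** *Given a difference system whose sets are all nonempty, one can generate complete races on $n$ candidates in randomized time $(nK)^{O(1)}$ such that the following holds with probability at least $9/10$. If the system is satisfiable, then every integer vector with loss at most $(1+\varepsilon)\mathrm{OPT}$ solves it. Here $\varepsilon$ may be any number up to $c'n^{-5}K^{-1-p}$, for a constant $c'>0$.*

**Proof of Lemma 4:** Let $\mu_{ab}$ and $B_{ab}$ be given by Lemma 3 for $S_{ab}$. For $1\le i\le n$, let $\nu_i$ and $B_i$ be given by Lemma 3 for the full set $[-2iK,2iK]\cap\mathbb Z$.

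Generate a race as follows. Choose a pair $a<b$ uniformly. Independently draw $Y\sim\mu_{ab}$ and $\xi_i\sim\nu_i$ for each $i$. Set
$$s_a=\xi_b+Y,\qquad s_i=\xi_i\quad(i\ne a).$$

Fix an integer vector $x$ and condition on $(a,b)$. The chosen pair has expected loss $B_{ab}$ if its constraint holds, and at least $B_{ab}+c/K$ otherwise.

Every other pair involves $\xi_i$ and $\xi_j$ for some $i>j$. Up to sign, its error is $t-\xi_i$. Here $t$ is a difference of two scores, plus $\xi_j$, plus one of $0,Y,-Y$. The integer $t$ is independent of $\xi_i$, so the expected loss is at least $B_i$. If $x$ solves the system, then $|t|\le K+2jK+K\le2iK$, and the expected loss equals $B_i$.

Thus all solutions have the same expected loss $\bar B\le4n^3K^p$. Every other integer vector has expected loss at least $\bar B+\Delta$, where $\Delta=c/(n^2K)$.

It remains to make the construction effective. The conclusions of Lemma 3 are linear conditions on $(\mu,B)$. By monotonicity, it suffices to impose them on the integers from $\min S-1$ to $\max S+1$. Linear programming with rational approximations of the coefficients therefore finds distributions that satisfy them up to any prescribed error $(nK)^{-O(1)}$.

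Now sample $(nK)^{O(1)}$ races. All margins are integers in $[-5nK,5nK]$. By Hoeffding's inequality, with probability $9/10$ each pair's empirical margin distribution is within $\ell_1$ distance $\zeta$ of its true distribution, for any prescribed $\zeta=(nK)^{-O(1)}$. Since $\big||t-y|^p-|t|^p\big|\le|y|^p$, sampling changes the average loss by at most $n^2\zeta(5nK)^p$, uniformly in $x$.

Make these errors total at most $\Delta/4$. Then solutions have average loss at most $\bar B+\Delta/4$, and other integer vectors have average loss at least $\bar B+3\Delta/4$. The ratio is $1+\Omega(n^{-5}K^{-1-p})$. ∎

## 5 Related Work

**Judgment and rank aggregation.** The case $p=1$ was studied by Conitzer et al. (2016) and Zhang et al. (2019). The closest work is Xu et al. (2024). Our links are the two-judgment gadget that their reduction uses to force scores into $\{0,1\}$, taken at many scales. Optimality of basic solutions for $p<1$ is standard (see Ge et al., 2011). Peters (2026) proves that Kemeny aggregation is NP-hard with three voters, whereas we restrict the candidates. Lemma 4 follows the idea of McGarvey (1953), who builds profiles that affect one pair and are neutral on the rest.

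**Treewidth.** Bienstock and Muñoz (2018) discretize polynomial optimization problems of bounded treewidth, with additive tolerances on a bounded domain. Theorem 1 gives a multiplicative guarantee with no bound on the domain or weights. Storing groups of Boolean variables in a separator is the method of Lokshtanov et al. (2011). Esmer et al. (2024) use it with a small central vertex set and with the Max-3-SAT hypothesis. Chains of two-valued differences go back to Saxe (1979).

**Constraint satisfaction.** Traxler (2008) showed that binary CSP needs time $d^{\Omega(N)}$ under ETH. Dabrowski et al. (2020) prove ETH lower bounds for disjunctive difference constraints using Sidon sets, in which a difference reveals both operands. Such an encoding squares the range. Lemma 2 avoids that loss by revealing only the relevant slots. Its use of a coloring to group variables is related to Cygan et al. (2017). The three-way split in Theorem 3 is that of Williams (2005).

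**Potential theory.** The distribution in Lemma 3 is a maximal-energy measure of the kind studied by Björck (1956). Our bound on its atoms uses a truncated form of the classical fact that, on the line, $|t|^p$ is a multiple of the fundamental solution of $(-\Delta)^{(1+p)/2}$.

## 6 Conclusion

For fixed rational $p\in(0,1)$ and treewidth $k\ge4$, the optimal exponent of $1/\varepsilon$ is $k/p$ under the Max-3-SAT hypothesis. With $n$ candidates, the optimal exponent is $\Theta(n)$ under ETH. Its leading coefficient is $\omega/(3(1+p))$ under the stronger assumption that Williams's exponent for binary CSP cannot be improved. We leave open the exact exponents for treewidth two and three, and whether the lower bound $k/p$ follows from SETH alone.

## A Missing Proofs in Section 4

We prove Theorem 3, using the notation of Section 4.1. Let $K=\lceil(Cn^6/\varepsilon)^{1/(1+p)}\rceil$ for a large constant $C$.

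For each edge $e$, choose a rational $r_e>0$ with $4U\le W_er_e^p\le8U$. By (1), any $x$ with $L(x)\le2U$ satisfies $|x_e-t_e|\le r_e$. Let the grid $\Gamma_e$ contain the points $t_e+jr_e/K$ for integers $|j|\le K$. Add at most $K$ weighted quantiles of the margins on $e$, so that every open interval avoiding $\Gamma_e$ contains margins of total weight at most $W_e/K$. Then $|\Gamma_e|\le3K+1$.

**Lemma 5.** *There are a spanning tree $T$ of the comparison graph and a vector $x'$ such that:*

*(i) $x'_e\in\Gamma_e$ for every $e\in T$;*

*(ii) for every edge $e$, all edges on the $T$-path between its ends weigh at least $W_e/K$;*

*(iii) $L(x')\le\mathrm{OPT}+8n^3UK^{-1-p}\le2U$.*

**Proof of Lemma 5:** Start with an optimum and the empty forest. We add one edge at a time, each time increasing the loss by at most $8n^2UK^{-1-p}$. In particular, the loss stays at most $2U$.

Let $e_0$ be a heaviest edge joining two components of the forest, and let $A$ be one of these two components. Call an edge leaving $A$ *heavy* if it weighs at least $W_{e_0}/K$. Consider adding $t$ to all the scores in $A$. Let $t_-\le0\le t_+$ be the nearest shifts on either side at which some heavy edge $e$ has its difference in $\Gamma_e$. These shifts exist, and $t_+-t_-\le r_e/K$ for every heavy $e$, including $e_0$.

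On $[t_-,t_+]$, the loss of a judgment is concave unless its error changes sign in the interior. On a heavy edge $e$, such exceptional judgments weigh at most $W_e/K$. Their loss therefore varies by at most
$$(W_e/K)(r_e/K)^p\le8UK^{-1-p}.$$
Any other edge leaving $A$ weighs at most $W_{e_0}/K$ in total. The same bound holds for it, using $r_{e_0}$.

So at one of $t_-$ and $t_+$, the loss has increased by at most $8n^2UK^{-1-p}$. Move there, and add to the forest a heavy edge that has reached its grid. Differences on earlier forest edges do not change. This proves (i) and (iii).

For (ii), each edge of the path was added while the ends of $e$ were in different components. At that time $W_{e_0}\ge W_e$. ∎

**Proof of Theorem 3:** Enumerate the at most $n^{n-2}$ spanning trees, and consider the tree $T$ of Lemma 5. Choose a nonempty set $S$ of at most $\sqrt n$ vertices such that every component of $T-S$ has fewer than $\sqrt n$ vertices. To find it, root $T$, repeatedly select a lowest vertex whose remaining subtree has at least $\sqrt n$ vertices, and remove that subtree. Group the components into sets $V_1,V_2,V_3$, each of size at most $n/3+\sqrt n$.

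Let $F\subseteq T$ be a maximum-weight spanning tree of the graph obtained from $T$ by identifying all vertices of $S$. Viewed on $V$, it is a forest in which each vertex $a$ is connected to exactly one root $\pi(a)\in S$.

Use the net $\mathcal N_S$ with $\delta=K^{-3}$. By (3), $\|x'\|_S\le4U$. Put $h=[x']_S-x'$ on $S$, and set $x''_a=x'_a+h_{\pi(a)}$. Differences on $F$ are unchanged.

If $e=\{a,b\}\in T\setminus F$, then $\pi(a)\ne\pi(b)$. By maximality of $F$, all edges on the two paths to these roots weigh at least $W_e$. Thus $\lambda_{\pi(a)\pi(b)}\ge W_e$, and (4) gives
$$W_e|x''_e-x'_e|^p\le n\delta U.$$
By (ii), every edge of the comparison graph then satisfies $W_e|x''_e-x'_e|^p\le Kn^2\delta U$. Together with (1) and (iii), this yields
$$L(x'')\le\mathrm{OPT}+9n^4UK^{-1-p}\le(1+\varepsilon/2)\,\mathrm{OPT}.$$

Enumerate the $K^{O(\sqrt n)}$ possibilities for $x''|_S\in\mathcal N_S$. The $F$-path from a vertex of $V_i$ stays in $V_i$ until it reaches its root. By (i), $x''|_{V_i}$ therefore belongs to an explicit list of size at most
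$$X=(3K+1)^{n/3+\sqrt n}.$$

The loss is a sum of three nonnegative terms, each depending on the choices from only two lists. Approximate each term by a multiple of $U/K^2$, with error at most $U/K^2$, and discard values above $3U$. Minimizing the rounded sum adds an error of at most $6U/K^2\le\varepsilon\,\mathrm{OPT}/2$.

This is a minimum-weight triangle problem with $O(K^2)$ possible edge weights. It can be solved with one Boolean matrix product for each triple of weights. The total time is $n^{n}K^{O(\sqrt n)}X^\omega|I|^{O(1)}$, and substituting the value of $K$ gives the stated bound. ∎
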